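# An Exact Limit on Mild Generalization for Offline Reinforcement Learning with High-Dimensional Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly Mild Generalization (DMG) lets an offline agent act in a neighborhood of the dataset and passes a fraction $\lambda$ of the predicted benefit through the Bellman backup. Its analysis takes generalization to be either exact, which favors $\lambda=1$, or adversarial, which favors $\lambda=0$. We determine how much of the benefit can be learned from data in a high-dimensional model. The MDP has finitely many states and outcomes, and actions affect it through a fixed number of hidden directions. The data are small perturbations of a deterministic policy, and the action dimension grows at a fixed noise level $\kappa$.

For log-concave outcome probabilities, no learner can guarantee more than the optimal value over an explicit Fisher-information ellipsoid, even with adaptively chosen perturbations. This limit is exact for every such MDP. For affine outcome probabilities and isotropic perturbations, we prove three further results:

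- If the nonzero Fisher eigenvalues all equal $j$, DMG with a least-squares critic on learned features attains the limit at $\lambda=j/(j+\kappa)$. Both $\lambda=0$ and $\lambda=1$ can lose almost all of the gain.
- With unequal eigenvalues, every fixed $\lambda$ can fail, but a matrix-valued coefficient attains the limit without tuning.
- DMG has an exact worst-case divergence threshold, asymptotic to $\lambda=2\sqrt{(1-\gamma)/\kappa}$ as the discount $\gamma$ tends to one.

## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed dataset. In-sample methods [2] evaluate only the recorded actions. This protects them from extrapolation error, but leaves little room for improvement when the behavior policy is nearly deterministic.

Mao et al. [1] proposed DMG to recover some of that room. It maximizes the critic over a neighborhood of the data and blends the result, with weight $\lambda$, with the in-sample maximum. Their Theorem 3 shows that DMG is at least as good as the in-sample optimum under *oracle generalization*, where the critic is updated correctly throughout the neighborhood. Their Theorem 4 bounds overestimation under arbitrary generalization, provided that all iterates share a Lipschitz constant.

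However, these results do not say how much of the oracle's gain can be learned. Nor do they explain the empirical finding in [1] that an intermediate $\lambda$ works best.

This work settles both questions in a model where generalization error comes from sampling noise in many action directions. Suppose that a $d$-dimensional action affects the environment through an unknown $k$-dimensional projection. An oracle can choose any projected action in the unit ball. We show that, as $d\to\infty$, a learner is confined to the image of that ball under $\Lambda^{1/2}$, where
$$\Lambda=J(J+\kappa I)^{-1}.$$
Here $J$ is the Fisher information and $\kappa$ is the noise level. The bound assumes log-concave outcome probabilities and data close to a nominal policy. It holds even for learners that know everything except the projection.

For affine outcome probabilities and isotropic data, the same matrix is also the right mixture coefficient. When it is a multiple of a projection, DMG with a suitable least-squares critic is asymptotically optimal among all algorithms, and its $\lambda$ is a James–Stein shrinkage factor. In general, DMG can obtain an arbitrarily small share of the attainable gain, and an estimate of $\Lambda$ repairs it.

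## 2 Preliminaries

**RL.** The state space $\mathcal S$ is finite and $\gamma\in(0,1)$. Actions near a nominal policy $\mu$ are written $a=\mu(s)+\epsilon_a u$, with $u$ in the unit ball $\mathbb B^d$. We identify the action with $u$. Each state has a finite set $O_s$ of *outcomes*. An outcome $o$ is a pair consisting of a reward $R(o)\in[0,1]$ and a next state $s'(o)$. Unmarked norms are Euclidean or operator norms.

**Definition 1 (Template and embedding).** A *template* $F$ specifies distributions $F_s(\cdot|w)$ on $O_s$. They are positive and twice continuously differentiable for $w$ in a centered open ball of radius greater than one in $\mathbb R^k$. An *embedding* is a sequence $W=W_d\in\mathbb R^{k\times d}$ with $WW^\top\to I_k$. In the resulting MDP, action $u$ at state $s$ yields outcome $o$ with probability $F_s(o|Wu)$.

Let $p_s=F_s(\cdot|0)$ and $D_s=\operatorname{diag}(p_s)$, and let $B_s\in\mathbb R^{O_s\times k}$ be the Jacobian of $F_s$ at zero. The Fisher information is
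$$J=\sum_sJ_s,\qquad J_s=B_s^\top D_s^{-1}B_s.$$
A template is *affine* if $F_s(\cdot|w)=p_s+B_sw$. It is *log-concave* if every $\log F_s(o|\cdot)$ is concave. Affine and multinomial-logit templates are log-concave.

For a value function $V$, the vector of Bellman targets is $Z_s(V)(o)=R(o)+\gamma V(s'(o))$. For a nonempty compact set $\mathcal K\subseteq\mathbb B^k$, let $V_{\mathcal K}$ be the fixed point of the $\gamma$-contraction
$$\mathcal T_{\mathcal K}V(s)=\max_{w\in\mathcal K}\langle F_s(\cdot|w),Z_s(V)\rangle.$$

**Offline RL.** The dataset $\mathcal D$ consists of records $(s_t,u_t,o_t)$, at most $n$ per state, with $\|u_t\|\le\rho$. A *collection rule* chooses $(s_t,u_t)$ from the earlier records. It may randomize and use $F$, but it has no other access to $W$. The data are *isotropic* if each state has $n$ independent records with $u_t$ uniform on the sphere of radius $\rho$.

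Throughout, the template is fixed and
$$d\to\infty,\qquad \rho\to0,\qquad \kappa_d:=\frac{d^2}{n\rho^2}\to\kappa\in(0,\infty).\tag{1}$$
Convergence of random quantities is in probability.

Since $\rho\to0$, the in-sample optimal value tends to $V_{\rm In}:=V_{\{0\}}$. The best value in the whole neighborhood tends to $V_{\rm or}:=V_{\mathbb B^k}$. This is what DMG attains with $\lambda=1$ under oracle generalization.

## 3 The Limit of Mild Generalization for Offline RL

Section 3.1 describes the generalization error, and Section 3.2 gives the limit for all learners. Sections 3.3 and 3.4 treat the performance and the stability of DMG. Section 3.5 gives an algorithm that attains the limit on every affine template.

### 3.1 Generalization Error from Finite Data

A one-step calculation motivates the results. Suppose that the true action gradient has squared length $j$, and that its estimate carries orthogonal noise of squared length $\kappa$. An oracle gains $\sqrt j$. The critic predicts a gain of $\sqrt{j+\kappa}$, while its greedy action delivers $j/\sqrt{j+\kappa}$. Thus a fraction $j/(j+\kappa)$ of the prediction is real.

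In a one-step problem the inflated prediction is harmless. In an MDP, earlier decisions use it to judge whether a state is worth reaching.

### 3.2 A Limit for All Learners

**Definition 2 (Attainable value).** Let $\Lambda=J(J+\kappa I)^{-1}$, $\mathcal E=\Lambda^{1/2}\mathbb B^k$, and $V^\sharp=V_{\mathcal E}$.

Since $\{0\}\subseteq\mathcal E\subseteq\mathbb B^k$, we have $V_{\rm In}\le V^\sharp\le V_{\rm or}$.

**Theorem 1 (Exact limit).** *Let $F$ be log-concave and assume (1).*

*(a) Fix any collection rule and any learner. The learner may know $F$ and may output a randomized, history-dependent policy $\hat\pi$ with actions in $\mathbb B^d$. There is an embedding for which*
$$\mathbb E\max_s\big(V^{\hat\pi}(s)-V^\sharp(s)\big)_+\to0.$$

*(b) With isotropic data, some learner that knows $F$ satisfies $V^{\hat\pi}\to V^\sharp$ for every embedding.*

Proofs are given in Appendix A.

Theorem 1 applies to each template separately, and only the embedding is chosen adversarially. The asymptotic minimax regret over embeddings is therefore exactly $V_{\rm or}-V^\sharp$. Adaptive perturbations do not reduce it.

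This regret can be almost the entire oracle gain. Take $k=1$ and $0<b<1$. Let a state pay one and repeat with probability $(1+bw)/2$, and otherwise terminate with reward zero. Then $V_{\rm In}\le1$, and $V_{\rm or}\to1/(1-\gamma)$ as $b\uparrow1$. However, $J=b^2$ gives $|w|\le(1+\kappa)^{-1/2}$ on $\mathcal E$. Hence $V^\sharp\le(1+\sqrt{1+\kappa})^2/\kappa$ for every $\gamma$.

### 3.3 Optimality of DMG

From here on, the data are isotropic. Let $\Pi$ be an orthogonal projection of $\mathbb R^d$, possibly chosen from the data. At each state, let
$$Q_V(s,u)=v+\langle c,u\rangle,\qquad c\in\operatorname{range}\Pi,$$
be the least-squares fit to the targets $Z_s(V)(o_t)$.

**Definition 3 (Fitted DMG).** For a coefficient $\lambda\in[0,1]$ and a radius $r\in(0,1]$, $\mathrm{DMG}(\lambda,r,\Pi)$ starts at $V_0=0$ and iterates
$$V_{i+1}(s)=\lambda\max_{\|u\|\le r}Q_{V_i}(s,u)+(1-\lambda)\max_{t:s_t=s}Q_{V_i}(s,u_t).$$
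Its policy is $\pi_i(s)=rc/\|c\|$, where $c$ is the slope of $Q_{V_i}(s,\cdot)$. We interpret $0/0$ as zero.

This is the operator of [1, Definition 2] with a least-squares critic and the ball of radius $r$ as its generalization area.

To learn features for the critic, let $\hat p_s$ be the empirical outcome distribution and $\hat D_s=\operatorname{diag}(\hat p_s)$. With $e_o$ the indicator vector of outcome $o$, define
$$\hat G_s=\frac d{n\rho^2}\sum_{t:s_t=s}(e_{o_t}-\hat p_s)u_t^\top,\qquad
\hat J=\sum_s\hat G_s^\top\hat D_s^{-1}\hat G_s\in\mathbb R^{d\times d}.\tag{2}$$
Unobserved outcomes are omitted. Let $\hat\Pi_q$ project onto the top $q$ eigenvectors of $\hat J$.

**Theorem 2 (Optimality of DMG).** *Let $F$ be affine. Suppose that $J$ has rank $q\ge1$ and that its nonzero eigenvalues all equal $j$. Set*
$$\lambda^*=\frac j{j+\kappa}.$$
*Under (1), with isotropic data, $\mathrm{DMG}(\lambda^*,1,\hat\Pi_q)$ satisfies*
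$$V_i\to V^\sharp\quad\text{and}\quad V^{\pi_i}\to V^\sharp$$
*for every embedding and every iteration count $i=i_d\to\infty$. If $q=\sum_s(|O_s|-1)$, the same holds for the unrestricted critic $\Pi=I$.*

The eigenvalue condition holds for every affine template with $k=1$ and $J\ne0$. Theorem 2 recovers the conclusion of [1, Theorem 3] in the limit, without oracle generalization, and Theorem 1 shows that its value cannot be improved. The iterates also estimate the return of the learned policy consistently, although the critic's error away from the data does not vanish.

### 3.4 Overestimation and Divergence

The coefficient $\lambda^*$ depends on the template. We next ask which coefficients keep the iterates bounded on all affine templates. Define
$$\omega=\frac{\lambda^2\kappa}{2\big(1+\sqrt{1-\lambda^2+\lambda^2\kappa}\big)}.$$

**Theorem 3 (Divergence threshold).** *Let $\lambda\in(0,1]$, assume (1), and run $\mathrm{DMG}(\lambda,1,\Pi)$ on isotropic data.*

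*(a) If $\gamma(1+\omega)<1$, then for every affine template, embedding and $\Pi$,*
$$\sup_i\|V_i\|_\infty\le\frac{1+\omega}{1-\gamma(1+\omega)}+o_P(1).$$
*No smaller constant has this property.*

*(b) If $\gamma(1+\omega)>1$, there is a two-state affine template with $k=1$ on which $\lim_i\|V_i\|_\infty=\infty$ with probability tending to one. This holds for every embedding and for both $\Pi=I$ and $\Pi=\hat\Pi_1$.*

For fixed $\kappa$ and $\gamma\to1$, the threshold is $\lambda\sim2\sqrt{(1-\gamma)/\kappa}$. The square root appears because regression noise scales with the standard deviation of the targets, and that deviation is small when their mean is near their maximum.

In part (b), the slope of the critic diverges too. Thus the common Lipschitz constant assumed in [1, Theorem 4] need not exist, even when every true Bellman backup is affine in the action.

### 3.5 A Spectral Algorithm

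For an affine critic, blending $\max_uQ(s,u)$ with $Q(s,0)$ gives $\max_uQ(s,\lambda u)$. This suggests replacing $\lambda$ by a matrix. We use the Efron–Morris shrinkage rule [4].

> **Algorithm 1 (Spectral DMG).**
> 1. Compute $\hat J$ from (2).
> 2. Set $\hat\Lambda=f_d(\hat J)$, where $f_d(x)=(1-\kappa_d/x)_+$ acts on eigenvalues and $f_d(0)=0$.
> 3. With $\Pi=I$ and $V_0=0$, iterate $V_{i+1}(s)=\max_{\|u\|\le1}Q_{V_i}(s,\hat\Lambda u)$.
> 4. Output $\pi_i(s)=\hat\Lambda c/\|\hat\Lambda c\|$, where $c$ is the slope of $Q_{V_i}(s,\cdot)$.

**Theorem 4 (Optimality without tuning).** *Under (1), with isotropic data, Algorithm 1 satisfies $V_i\to V^\sharp$ and $V^{\pi_i}\to V^\sharp$ for every affine template, every embedding and every $i=i_d\to\infty$.*

The algorithm is given neither $F$ nor $k$. It nevertheless matches the best guarantee available to a learner that knows $F$ and designs its own perturbations.

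## 4 Discussions and Related Work

**Degrees of generalization propagation.** Mao et al. [1] classify propagation as absent, mild or full. Table 1 compares these choices in the setting of Theorem 2. For given targets, all three select the same action. They differ in the gain that they report to earlier states.

*Table 1: Limiting one-step gains at radius one, where the oracle gains $g=\|B_s^\top Z\|$. The entries follow from Lemma 3.*

| Propagation | None ($\lambda=0$) | Mild ($\lambda=\lambda^*$) | Full ($\lambda=1$) |
|---|---|---|---|
| Delivered gain | $\sqrt{\lambda^*}\,g$ | $\sqrt{\lambda^*}\,g$ | $\sqrt{\lambda^*}\,g$ |
| Propagated gain | $0$ | $\sqrt{\lambda^*}\,g$ | $g/\sqrt{\lambda^*}$ |

The recent CSDG method [5] also scales a local correction by $\lambda$. Its bounds depend on the discrepancy between the two branches of the backup, and its improvement guarantee is conditional on bounds for their true advantages. Here the size of the error and the right coefficient are derived from the sampling model.

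**Statistical limits of offline RL.** For linear MDPs, pessimistic algorithms have nearly matching upper and lower bounds [6, 7]. In regime (1) the regret does not vanish, so bounds that lose constant factors do not determine the attainable value. Xiao et al. [8] rule out instance-optimal algorithms for finite-armed batch bandits. This is consistent with Theorem 4, whose competitor knows the template but not the embedding.

Error amplification from extrapolation is studied in [9, 10], and the stability of linear policy evaluation in [11]. In Theorem 3 with $\Pi=I$, the critic class is closed under the true backup, and divergence comes from maximizing over sampling noise.

**Connection to shrinkage.** The factor $j/(j+\kappa)$ and its matrix form are classical [3, 4]. So is the use of a nearly Gaussian prior to obtain exact minimax constants [12]. Smith and Winkler [13] proposed shrinkage as a correction for the optimizer's curse. Gupta and Rusmevichientong [14] proved best-in-class guarantees for it in large linear optimization problems. In RL, Rathnam et al. [15] interpret planning regularizers as shrinkage of the transition matrix and choose the weight to minimize its squared error.

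Our lower bound combines the van Trees argument [16] with the Brascamp–Lieb inequality [17]. That adaptive measurements may help little is known in sparse estimation [18]. To our knowledge, the exact limit for a sequential problem, its attainment by DMG, and the divergence threshold are new.

## 5 Examples

Two constructions show that the choice of coefficient can decide almost all of the gain. For an initial distribution $d_0$, define
$$\Gamma(\pi)=\langle d_0,V^\pi-V_{\rm In}\rangle,\qquad
\Gamma^\sharp=\langle d_0,V^\sharp-V_{\rm In}\rangle.$$
Call a fixed pair $(\lambda,r)$ *$\delta$-ineffective* if $\mathrm{DMG}(\lambda,r,\Pi)$ satisfies $\Gamma(\pi_i)\le\delta\Gamma^\sharp+o_P(1)$. We require this under (1) with isotropic data, for every embedding and $i_d\to\infty$, and for both $\Pi=I$ and $\Pi=\hat\Pi_{\operatorname{rank}J}$.

**Theorem 5 (Separations).** *Let $\gamma,\delta\in(0,1)$.*

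*(a) For every $\lambda^*\in(0,1)$, there are $\kappa$, $d_0$ and an affine template with $\Gamma^\sharp>0$ on which $\mathrm{DMG}(\lambda^*,1,I)$ attains $V^\sharp$, while $(\lambda,r)$ is $\delta$-ineffective unless*
$$r>1-\delta\quad\text{and}\quad|\lambda r-\lambda^*|\le\delta\lambda^*.$$

*(b) For $\kappa=1/4$, there are $d_0$ and an affine template with $\Gamma^\sharp>0$ and two distinct Fisher eigenvalues on which every $(\lambda,r)$ is $\delta$-ineffective.*

For $\delta<(1-\lambda^*)/(1+\lambda^*)$, part (a) excludes both $\lambda=0$ and $\lambda=1$ at every radius. A tighter policy constraint therefore cannot replace mild propagation. Part (b) shows that the eigenvalue condition in Theorem 2 cannot be dropped, and that Algorithm 1 can improve on DMG by an unbounded factor. Both statements concern relative gain: $\Gamma^\sharp$ in these constructions shrinks with $\delta$.

## 6 Conclusion and Limitations

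For log-concave templates in regime (1), the value available from mild generalization is exactly the optimal value over a Fisher ellipsoid. For affine templates and isotropic data, DMG attains it when the nonzero Fisher eigenvalues agree, and its spectral version always attains it.

The results are asymptotic in the action dimension, with finitely many states and outcomes and one nominal action per state. They do not cover neural critics, expectile regression or multimodal behavior policies. For nonlinear templates, the learner that attains the limit must know the template. The outer radius $\epsilon_a$ is given, and we do not address its choice under unknown curvature.

## A Proofs

### A.1 Proof of Theorem 1(a)

We use the following consequence of the Brascamp–Lieb inequality [17]. If a probability density on an open convex set is proportional to $e^{-\Phi}$, with $\Phi$ twice continuously differentiable and $\nabla^2\Phi\succeq dI$, then
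$$\operatorname{Var}\langle v,x\rangle\le\|v\|^2/d\quad\text{for every }v.\tag{3}$$

Draw $W$ from the prior with density proportional to
$$(1-b)^m\,\mathbf 1\{b<1\},\qquad b=\rho\|W\|_F^2,\quad m=\frac d{2\rho}.$$
On its support $\|Wu_t\|\le\sqrt\rho$, so the law of the data is well defined.

The direction of $W$ is uniform in $\mathbb R^{kd}$, and $b\sim\operatorname{Beta}(\alpha,m+1)$ with $\alpha=kd/2$. Hence $\mathbb E\|W\|_F^2=k/(1+k\rho+2\rho/d)\to k$. The ratio of the variance of $b$ to its squared mean is at most $1/\alpha$, so $\|W\|_F^2\to k$ in $L^2$. Writing the direction as a normalized Gaussian matrix gives $WW^\top/\|W\|_F^2\to I/k$. Together with the Beta moments, this yields
$$\mathbb E\|WW^\top-I\|\to0,\qquad
\mathbb E(1-b)^{-1}=1+k\rho,\qquad
\mathbb E(1-b)^{-2}\to1.\tag{4}$$

We first show that a single action is confined to the ellipsoid.

**Lemma 1.** *Under this prior, let $u\in\mathbb B^d$ be any function of $\mathcal D$ and an independent random seed. Then $\operatorname{dist}(Wu,\mathcal E)\to0$.*

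*Proof.* The factors that the collection rule contributes to the likelihood do not depend on $W$. The posterior is therefore proportional to $e^{-\Phi}$, where
$$\Phi(W)=-m\log(1-b)+\sum_t\ell_t(Wu_t),\qquad \ell_t=-\log F_{s_t}(o_t|\cdot).$$
The first term has Hessian
$$\frac d{1-b}I+\frac{2d\rho}{(1-b)^2}\operatorname{vec}(W)\operatorname{vec}(W)^\top\succeq dI,$$
and the other terms are convex. Write $\mathbb E_{\mathcal D}$ for posterior expectation, $\bar W=\mathbb E_{\mathcal D}W$, and $U=W-\bar W$. Applying (3) to each coordinate of $Wu$, with the seed fixed, gives
$$\mathbb E\|Uu\|^2\le k/d.\tag{5}$$

It remains to control $\bar W$. Regard $\nabla\Phi$ as a $k\times d$ matrix. For $m>2$, the posterior density and its gradient vanish on the boundary of the support. Integration by parts gives
$$\mathbb E_{\mathcal D}[U\nabla\Phi^\top]=dI_k,\qquad
\mathbb E_{\mathcal D}[\nabla\Phi\nabla\Phi^\top]=d^2H,$$
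where
$$H=\mathbb E_{\mathcal D}\left[\frac{I_k}{1-b}+\frac{2\rho WW^\top}{d(1-b)^2}+\frac1{d^2}\sum_t\|u_t\|^2\nabla^2\ell_t(Wu_t)\right].$$
The joint second-moment matrix of $U$ and $\nabla\Phi$ is positive semidefinite. Its Schur complement gives
$$\mathbb E_{\mathcal D}[UU^\top]\succeq H^{-1}.\tag{6}$$

By (4) and Markov's inequality, the first two terms of $H$ sum to $I+o_P(1)$. For the third, convexity and continuity give, uniformly over the support of the prior,
$$\|u_t\|^2\nabla^2\ell_t(Wu_t)\preceq\rho^2\big(\nabla^2\ell_t(0)+o(1)I\big).$$

Differentiating $\sum_oF_s(o|w)=1$ twice shows that $-\sum_op_s(o)\nabla^2\log F_s(o|0)=J_s$. Given $W$, the past and $(s_t,u_t)$, the mean of $\nabla^2\ell_t(0)$ is thus $J_{s_t}+O(\sqrt\rho)$. The deviations from these means are bounded martingale differences, so their sum is $O_P(\sqrt n)$. Each state occurs at most $n$ times, and therefore
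$$\sum_t\nabla^2\ell_t(0)\preceq nJ+o_P(n)I.$$
Hence $H\preceq I+J/\kappa+o_P(1)I$.

Since $(I+J/\kappa)^{-1}=I-\Lambda$, equations (4) and (6) give
$$\bar W\bar W^\top=\mathbb E_{\mathcal D}[WW^\top]-\mathbb E_{\mathcal D}[UU^\top]\preceq\Lambda+\eta I$$
for some $0\le\eta=o_P(1)$. Every unit vector $z$ then satisfies $\langle z,\bar Wu\rangle\le\|\Lambda^{1/2}z\|+\sqrt\eta$. The support function of $\mathcal E$ is $\|\Lambda^{1/2}z\|$, so $\operatorname{dist}(\bar Wu,\mathcal E)\le\sqrt\eta$. Combining this with (5) proves the lemma. ∎

*Proof of Theorem 1(a).* By (4), there are $\eta_d\to0$ such that the event $\Omega_d=\{\|WW^\top-I\|\le\eta_d\}$ has probability tending to one.

Put all the randomness of the learner and its policy into one seed. Given the data and the seed, the action $u_h$ is determined by the history $h$, which consists of the initial state and the outcomes so far. Fix $L$. The number of histories with fewer than $L$ outcomes does not depend on $d$. Taking the maximum over them, Lemma 1 gives
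$$\zeta:=\max_h\operatorname{dist}(Wu_h,\mathcal E)\to0.$$

On $\Omega_d$, for large $d$, all $Wu_h$ lie in a fixed compact ball on which $F$ is Lipschitz. For a history ending at $s$, this gives
$$\langle F_s(\cdot|Wu_h),Z_s(V^\sharp)\rangle\le V^\sharp(s)+C_0\zeta,$$
with $C_0$ independent of $d$. Iterating for $L$ steps bounds the value given the seed by
$$V^\sharp(s)+\frac{C_0\zeta+\gamma^L}{1-\gamma}.$$

The variable $\zeta$ is bounded on $\Omega_d$. Average over the seed, the data and $W$, then let $d\to\infty$ and $L\to\infty$. We obtain
$$\mathbb E\Big[\max_s(V^{\hat\pi}(s)-V^\sharp(s))_+\,\Big|\,\Omega_d\Big]\to0.$$
For each $d$, choose $W_d\in\Omega_d$ whose expected excess is at most this average. This sequence is the required embedding. ∎

### A.2 Isotropic Data and the Proof of Theorem 1(b)

Stack the matrices $\hat D_s^{-1/2}\hat G_s$ into $X$, and the matrices $D_s^{-1/2}B_s$ into $C$. Then $\hat J=X^\top X$ and $J=C^\top C$.

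Let $\Sigma_s=D_s-p_sp_s^\top$. Let $P_0$ be the block-diagonal orthogonal projection with blocks
$$D_s^{-1/2}\Sigma_sD_s^{-1/2}=I-\sqrt{p_s}\sqrt{p_s}^{\top}.$$
Since $\mathbf 1^\top B_s=0$, we have $P_0C=C$. Finally, let $\bar u_s$ be the mean recorded action at $s$, and put
$$\hat S_s=\frac d{n\rho^2}\sum_{t:s_t=s}(u_t-\bar u_s)(u_t-\bar u_s)^\top.$$

**Lemma 2.** *For every template and embedding, isotropic data satisfy $\hat p_s\to p_s$, $\|\hat S_s-I\|\to0$, and*
$$XW^\top\to C,\qquad XX^\top\to M:=CC^\top+\kappa P_0.$$
*In particular, $\hat G_sW^\top\to B_s$ and $\hat G_s\hat G_s^\top\to B_sB_s^\top+\kappa\Sigma_s$.*

*Proof.* Fix a state and write $u_t=\rho\xi_t$, so that $\mathbb E\xi_t\xi_t^\top=I/d$. The outcomes are independent with law $p_s+O(\rho)$, which gives $\hat p_s\to p_s$. In particular, every outcome is observed with probability tending to one. The claim about $\hat S_s$ follows from
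$$\mathbb E\Big\|\frac dn\sum_t\xi_t\xi_t^\top-I\Big\|_F^2\le\frac{d^2}n\to0,\qquad \mathbb E\|\bar\xi\|^2=\frac1n.$$

Let $Y_t=(d/\rho)(e_{o_t}-p_s)\xi_t^\top$. Its average satisfies
$$\hat G_s-\bar Y=-(\hat p_s-p_s)(d/\rho)\bar\xi^\top=o_P(1),$$
so it suffices to study $\bar Y$.

The remainder in the first-order expansion of $F_s(\cdot|\rho W\xi)$ is $O(\rho^2\|W\xi\|)$. For a unit vector $v$, Cauchy–Schwarz gives $\mathbb E[\|W\xi\|\,|\langle\xi,v\rangle|]=O(1/d)$. Hence
$$G_s:=\mathbb EY_t=B_sW+O(\rho)$$
in operator norm.

Put $N_t=Y_t-G_s$. Each row of $N_t$ has covariance at most $(d/\rho^2)I$. For deterministic $v$ of bounded norm, it follows that $\mathbb E\|\bar Nv\|^2=O(1/d)$. Thus $\bar NW^\top\to0$, and $\bar NG_{s'}^\top\to0$ for every state $s'$.

Now expand $\bar N\bar N^\top$. The terms with equal indices contribute
$$\frac1{n^2}\sum_tN_tN_t^\top
=\frac{\kappa_d}n\sum_t(e_{o_t}-p_s)(e_{o_t}-p_s)^\top+O\Big(\frac d{n\rho}\Big)\to\kappa\Sigma_s.$$
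For $t\ne t'$, each entry of $N_tN_{t'}^\top$ has mean zero and second moment at most $d^3/\rho^4$. Terms from different unordered pairs are uncorrelated. Their total contribution therefore has variance $O(d^3/(n^2\rho^4))=O(1/d)$. The same bound applies to products of noise from different states.

We conclude that $\hat G_sW^\top\to B_s$ and
$$\hat G_s\hat G_{s'}^\top\to B_sB_{s'}^\top+\kappa\Sigma_s\mathbf 1\{s=s'\}.$$
Rescaling by $\hat D_s^{-1/2}$ completes the proof. ∎

*Proof of Theorem 1(b).* Let $w_s\in\mathcal E$ attain the maximum in $\mathcal T_{\mathcal E}V^\sharp(s)$. Write $w_s=\Lambda^{1/2}v_s$ with $v_s\in\operatorname{range}J$ and $\|v_s\|\le1$. Set
$$u_s=X^\top C(J^2+\kappa J)^{-1/2}v_s,$$
taking the inverse on the range of $J$. Since $C^\top MC=J^2+\kappa J$, Lemma 2 gives $Wu_s\to w_s$ and $\|u_s\|\to\|v_s\|$.

Play $u_s/\max(1,\|u_s\|)$ at state $s$. The value of a stationary policy is continuous in its outcome probabilities, so it tends to $V^\sharp$. ∎

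### A.3 Proofs of Theorems 2 and 4

For a target vector $Z=Z_s(V)$, the normal equations give
$$Q_V(s,u)=\langle\hat p_s,Z\rangle+\langle c,u-\bar u_s\rangle,\qquad
c=(\Pi\hat S_s\Pi)^+\hat G_s^\top Z,\tag{7}$$
where $^+$ is the pseudoinverse. By Lemma 2, $\|\hat G_s\|=O_P(1)$, and $\|(\Pi\hat S_s\Pi)^+-\Pi\|\to0$ uniformly in $\Pi$. Recorded actions have norm $\rho\to0$. The DMG backup at $s$ is therefore
$$\langle p_s,Z\rangle+\lambda r\|\Pi\hat G_s^\top Z\|+o_P(1)\|Z\|_\infty,\tag{8}$$
uniformly in $Z$.

The next lemma shows that, after shrinkage, the predicted and delivered gains both equal the optimal gain over $\mathcal E$.

**Lemma 3.** *Let $A_s$ be random matrices with $\|A_s-\hat\Lambda\hat G_s^\top\|\to0$. Put $u(Z)=A_sZ/\|A_sZ\|$ and $h_s(Z)=\|\Lambda^{1/2}B_s^\top Z\|$. Uniformly over $\|Z\|_\infty\le1$,*
$$\|A_sZ\|\to h_s(Z),\qquad \langle Z,B_sWu(Z)\rangle\to h_s(Z).$$

*Proof.* The functions $f_d$ converge uniformly on $[0,\infty)$ to the continuous function $f(x)=(1-\kappa/x)_+$. Also, $\hat\Lambda X^\top=X^\top f_d(XX^\top)$.

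Since $MC=C(J+\kappa I)$, we have $f(M)C=C\Lambda$. On the orthogonal complement of the range of $C$, the eigenvalues of $M$ lie in $\{0,\kappa\}$, so $f(M)$ vanishes there. Consequently $Mf(M)=CC^\top$. Lemma 2 now gives
$$X\hat\Lambda^2X^\top\to f(M)Mf(M)=C\Lambda C^\top,\qquad
W\hat\Lambda X^\top\to C^\top f(M)=\Lambda C^\top.$$
Restricting to the block of state $s$ and undoing the rescaling yields
$$A_s^\top A_s\to B_s\Lambda B_s^\top,\qquad B_sWA_s\to B_s\Lambda B_s^\top.$$

These limits prove the first claim. They also prove the second, uniformly on $\{h_s(Z)\ge\eta\}$ for each $\eta>0$.

Finally, $B_s^\top Z$ lies in the range of $J$, on which $\Lambda$ is positive definite. If $h_s(Z)<\eta$, then $\|B_s^\top Z\|=O(\eta)$, and both sides of the second claim are $O(\eta)$. Letting $\eta\to0$ finishes the proof. ∎

*Proof of Theorems 2 and 4.* By (7), each algorithm has a backup of the form
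$$\langle p_s,Z\rangle+\|A_sZ\|+o_P(1)\|Z\|_\infty$$
and plays $A_sZ/\|A_sZ\|$. We check the hypothesis of Lemma 3 in the three cases.

- For Algorithm 1, $A_s=\hat\Lambda\hat S_s^{-1}\hat G_s^\top$, and $\|\hat S_s-I\|\to0$ suffices.
- For DMG with $\Pi=\hat\Pi_q$, we have $A_s=\lambda^*(\Pi\hat S_s\Pi)^+\hat G_s^\top$. By Lemma 2, the top $q$ eigenvalues of $\hat J$ tend to $j+\kappa$, and the others are at most $\kappa+o_P(1)$. Hence $\|\hat\Lambda-\lambda^*\hat\Pi_q\|\to0$.
- For DMG with $\Pi=I$, the rank condition gives $CC^\top=jP_0$. Every eigenvalue of $XX^\top$ then tends to $0$ or $j+\kappa$. Hence $\|(\hat\Lambda-\lambda^*I)X^\top\|\to0$.

For an affine template, $\mathcal T_{\mathcal E}V(s)=\langle p_s,Z\rangle+h_s(Z)$, and the true backup of action $u$ is $\langle p_s+B_sWu,Z\rangle$. Let $\mathcal T^\pi$ be the true Bellman operator of $\pi$. By Lemma 3 and homogeneity, there is $\eta=o_P(1)$ such that, for all $i$,
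$$\max\big\{\|V_{i+1}-\mathcal T_{\mathcal E}V_i\|_\infty,\ \|\mathcal T^{\pi_i}V_i-\mathcal T_{\mathcal E}V_i\|_\infty\big\}\le\eta(1+\|V_i\|_\infty).$$

The errors $E_i=\|V_i-V^\sharp\|_\infty$ thus satisfy
$$E_{i+1}\le(\gamma+\eta)E_i+\eta(1+\|V^\sharp\|_\infty),$$
so $E_{i_d}\to0$. Contraction of $\mathcal T^{\pi_i}$ then gives
$$\|V^{\pi_i}-V_i\|_\infty\le\frac{\|\mathcal T^{\pi_i}V_i-V_i\|_\infty}{1-\gamma}
\le\frac{\eta(1+\|V_i\|_\infty)+2E_i}{1-\gamma},$$
which tends to zero for $i=i_d$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** The mean of the fitted values over the recorded actions equals the mean target, and both maxima in Definition 3 are at least this mean. Thus all $V_i$ are nonnegative.

Let $Z\in[0,1]^{O_s}$ and $x=1-\langle p_s,Z\rangle$. Every $p_s+B_sw$ with $\|w\|\le1$ is a probability vector, so $\|B_s^\top Z\|\le x$. Also, $Z^\top\Sigma_sZ\le x(1-x)$. By (8) and Lemma 2, the backup is at most $\phi(x)+o_P(1)$, uniformly in $Z$, where
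$$\phi(x)=1-x+\lambda\sqrt{x^2+\kappa x(1-x)}.$$

Put $a=\sqrt{1-\lambda^2+\lambda^2\kappa}$. Since $\lambda^2\kappa=2\omega(1+a)$,
$$(\omega+x)^2-\lambda^2\big(x^2+\kappa x(1-x)\big)=(ax-\omega)^2.$$
Hence $\phi\le1+\omega$, with equality at $x^*=\omega/a$. The inequality $a^2\ge\lambda^2\kappa$ gives $0<x^*<1/2$. By homogeneity,
$$\|V_{i+1}\|_\infty\le(1+\omega+o_P(1))(1+\gamma\|V_i\|_\infty)$$
uniformly in $i$. This proves the bound in (a).

**Sharpness and divergence.** Let $\bot$ be absorbing with reward zero. Give the other state $s$ two outcomes: $(1,s)$ with probability $1-x^*+bw$, and $(0,\bot)$ otherwise. Here $0<b<x^*$.

The matrix $\hat J$ has rank at most one, so $\Pi\hat G_s^\top=\hat G_s^\top$ for both choices of $\Pi$. The target vector is $(1+\gamma V_i(s))(1,0)$, and the backup is positively homogeneous in the targets. Therefore
$$V_{i+1}(s)=\hat\phi\,(1+\gamma V_i(s))$$
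holds exactly, with $\hat\phi$ independent of $i$. By (8) and Lemma 2,
$$\hat\phi\to1-x^*+\lambda\sqrt{b^2+\kappa x^*(1-x^*)}.$$
This limit increases to $1+\omega$ as $b\uparrow x^*$. The recursion converges to $\hat\phi/(1-\gamma\hat\phi)$ if $\gamma\hat\phi<1$, and diverges if $\gamma\hat\phi>1$. Taking $b$ close to $x^*$ proves both remaining claims. ∎

### A.5 Proof of Theorem 5

**Construction.** There is an absorbing state $\bot$ with reward zero. Every other state $s$ has its own coordinate $w_s$ and two outcomes, $+$ and $-$, with probabilities $(1\pm b_sw_s)/2$. Thus $J=\operatorname{diag}(b_s^2)$ and $\operatorname{rank}J=\sum_s(|O_s|-1)$. Put
$$\sigma_s=\sqrt{b_s^2+\kappa},\qquad \lambda_s=b_s^2/\sigma_s^2.$$

For $m=1,2$, form a chain $x_{m,1},\dots,x_{m,L},y_m$. Every $x$-state has $b_s=1/2$. Write $\sigma$ for their common $\sigma_s$, and let $\beta=1/(4\sigma)$. Write $b_m,\sigma_m,\lambda_m$ for the parameters of $y_m$. We will choose positive thresholds $\tau_1,\tau_2$ with
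$$\lambda_1-\tau_1=\tau_2-\lambda_2=:\Delta>0,\qquad \tau_m\sigma_m<1,\qquad \tau_1\sigma<1.\tag{9}$$
Set $c_m=(1+\tau_m\sigma_m)/2$. The outcomes and initial distribution are as follows.

- At $x_{m,l}$, outcome $+$ advances along the chain with reward zero. Outcome $-$ pays $\gamma^{L-l+1}c_m$ and moves to $\bot$.
- At $y_m$, outcome $+$ pays one and outcome $-$ pays zero. Both move to $\bot$.
- The initial state is $x_{m,1}$ with probability proportional to $1/\sigma_m$.

**One backup.** The rows of each $\hat G_s$ sum to zero. Hence $\operatorname{rank}\hat J\le\operatorname{rank}J$, and $\Pi\hat G_s^\top=\hat G_s^\top$ for both choices of $\Pi$.

By (7) and Lemma 2, the fitted slope at $s$ is $(Z_+-Z_-)g_s$. Here $g_s$ does not depend on $Z$, and it satisfies $\|g_s\|\to\sigma_s/2$ and $(Wg_s)_s\to b_s/2$. The backup therefore tends to
$$\tfrac12(Z_++Z_-)+\tfrac12\lambda r\sigma_s|Z_+-Z_-|.\tag{10}$$
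The greedy action gives the outcome with the larger target probability $(1+r\lambda_s\sigma_s)/2+o_P(1)$. In a tie, each outcome has probability $1/2$.

**The gain.** Let $P_m$ be the probability of reaching $y_m$ from $x_{m,1}$, and let $z_m$ be the mean reward at $y_m$. The return of chain $m$ is $\gamma^L(c_m+P_m(z_m-c_m))$.

The nominal policy has $P_m=2^{-L}$ and $z_m=1/2$. DMG has $z_m\to(1+r\lambda_m\sigma_m)/2$. After division by the constant $\gamma^L/(2\sigma_1^{-1}+2\sigma_2^{-1})$, its gain is
$$\sum_{m=1}^2P_m(r\lambda_m-\tau_m)+2^{-L}(\tau_1+\tau_2)+o_P(1).\tag{11}$$

Within $\mathcal E$, coordinate $w_s$ can equal $\sqrt{\lambda_s}$. Use this value on the first chain and at $y_2$, and use zero elsewhere. Since $\tau_2\ge\Delta$, this shows that the normalized $\Gamma^\sharp$ is at least
$$\Delta\Big(\frac{1+\beta}2\Big)^L.\tag{12}$$

**The decisions of DMG.** The iterates are constant after $L+1$ steps. By (10), the limiting value of $y_m$ minus $c_m$ has the sign of $\lambda r-\tau_m$. Let $\psi_l$ be the limiting difference $Z_+-Z_-$ at $x_{m,l}$. Then $\psi_L$ has that same sign, and
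$$\psi_{l-1}=\tfrac\gamma2\big(1+\lambda r\sigma\operatorname{sgn}\psi_l\big)\psi_l.$$
A positive sign always propagates to the start of the chain. A negative sign does so if $\lambda r\sigma<1$.

By (9), the coefficient of $P_1$ in (11) is at most $\Delta$, and that of $P_2$ is at most $-\Delta$. Consider three cases.

1. If $\lambda r>\tau_2$, DMG favors advancing throughout chain 2. Then $P_2\to((1+r\beta)/2)^L$ and $P_1\le P_2+o_P(1)$. The sum in (11) is at most $o_P(1)$.
2. If $\lambda r<\tau_1$, DMG favors exiting throughout chain 1. Then $P_1\le2^{-L}+o_P(1)$, and the sum is at most $2^{-L}+o_P(1)$.
3. If $r\lambda_1\le\tau_1$, both terms of the sum are nonpositive.

Since $\tau_1+\tau_2=\lambda_1+\lambda_2\le2$, expression (11) is at most $3\cdot2^{-L}+o_P(1)$ in each case. Choose $L$ so that $3\le\delta\Delta(1+\beta)^L$. By (12), every pair $(\lambda,r)$ covered by these cases is $\delta$-ineffective.

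**Part (a).** Take
$$b_1=b_2=\tfrac12,\qquad \kappa=\frac{1-\lambda^*}{4\lambda^*},\qquad \tau_1=(1-\delta)\lambda^*,\qquad \tau_2=(1+\delta)\lambda^*.$$
Every $\lambda_s$ equals $\lambda^*$, and $\tau_2\sigma=(1+\delta)\sqrt{\lambda^*}/2<1$, so (9) holds. Theorem 2 applies with $\Pi=I$. A pair avoids all three cases only if $r>1-\delta$ and $|\lambda r-\lambda^*|\le\delta\lambda^*$.

**Part (b).** Take
$$\kappa=\tfrac14,\qquad b_1=\tfrac12,\qquad b_2=\tfrac14,\qquad \tau_1=\tfrac25,\qquad \tau_2=\tfrac3{10}.$$
Then $\lambda_1=1/2$, $\lambda_2=1/5$ and $\Delta=1/10$. Every $\sigma_s$ is less than one, so (9) holds. Since $\tau_2<\tau_1$, every pair falls under case 1 or case 2. ∎
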